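# Fairness at Every Budget in Monotone $k$-submodular Maximization: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Without fairness constraints, one run of the greedy algorithm approximately maximizes a monotone $k$-submodular function for all budgets at once. We ask whether this remains possible under the per-type quotas of Zhu, Basu and Pavan, when the quotas grow with the budget and no assignment can be undone. No constant ratio is possible, even for additive objectives. For $k$ types with equal shares, the optimal ratio is $(1+o(1))\ln k/\ln\ln k$. More generally, we give a deterministic greedy algorithm with ratio $(1+o(1))\ln P/\ln\ln P$, where $P$ is the worst-case price of fairness of the quotas. The leading constant is optimal whenever all types have the same bounds, even against randomized algorithms with unlimited computation. We also give a polynomial-time auction algorithm whose ratio is within a constant factor of the best deterministic ratio on every instance. Its analysis determines the optimal worst-case ratio of every quota system up to a constant factor.

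## 1 Introduction

In $k$-submodular maximization, we select elements and give each one of $k$ types. Standard examples are seeding users with topics and equipping locations with kinds of sensors [17]. Zhu, Basu and Pavan [19] call a solution *fair* if it has at most $B$ elements, of which between $\ell_i$ and $u_i$ have type $i$. Their algorithm Fair-Greedy obtains a third of the fair optimum. They evaluate it over a range of budgets, computing a separate solution for each.

**Growing budgets.** In both applications the budget may arrive in installments, while installed sensors and launched campaigns stay in place. Without quotas this causes no difficulty. For every $B$, the first $B$ choices of the greedy algorithm of Ohsaka and Yoshida [17] are worth half the optimum.

**Fairness with growing budgets.** Quotas create a reason to wait. Suppose that each round supplies one sensor of each of $k$ kinds, and that only $k$ locations are informative. Each of them is worth $1$ with a sensor of the first kind and $\epsilon$ with any other. Fair-Greedy fills all of them in the first round, and its value stays at $1+(k-1)\epsilon$. The fair optimum after $k$ rounds is $k$.

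The usual method for growing budgets is to take the union of solutions for geometrically spaced budgets [4]. It does not apply here, because those solutions may give the same element different types. This obstacle is absent when every element belongs to a fixed group, as in fair submodular maximization [12]. We therefore ask: *how close to optimal can one growing solution be, if it must be fair after every round?*

### 1.1 Our Contributions

We let round $t$ have bounds $t\ell_i$, $tu_i$ and budget $tB$. The *ratio* of a nested sequence of fair solutions is the largest factor by which it misses the fair optimum of a round.

First, we give the algorithm Fair-Lockstep, with ratio $(1+o(1))\ln P/\ln\ln P$ (Theorem 1). Here $P$ is the worst-case price of fairness, which equals $k$ for equal shares. The algorithm has the same oracle complexity as one run of Fair-Greedy for the last round.

Second, we give the algorithm Fair-Auction, which is within a constant factor of the best nested sequence for the given instance (Theorem 3). Its ratio is at most logarithmic in the price of fairness of the given objective. It is also $\mathcal O(\kappa)$, where $\kappa\le k$ is an explicit parameter of the quotas. In particular, a bounded price of fairness, as observed in the experiments of [19], implies a bounded ratio.

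Finally, we prove matching lower bounds (Theorem 9). The optimal worst-case ratios are as follows.

| Setting | Optimal ratio |
|---|---|
| Equal shares, $\ell_i=u_i=B/k$ | $(1+o(1))\ln k/\ln\ln k$ |
| The same range $[\ell,u]$ for all types | $(1+o(1))\ln P/\ln\ln P$ |
| Any given quota system | $\Theta(\kappa)$ |
| The worst quota system with $k$ types | $\Theta(k)$ |

### 1.2 Related Work

For a single budget, Ohsaka and Yoshida [17] obtained a $1/2$-approximation under a total size constraint and a $1/3$-approximation under individual size constraints. Zhu et al. [19] extended the latter to quotas, using a notion of extendability that also appears in El Halabi et al. [12]. Recent work has settled the unconstrained oracle threshold [9, 16] and advanced fair submodular maximization over matroids [8]. These results do not relate the solutions for different budgets.

Incremental maximization under a growing cardinality bound admits constant ratios for a broad class of objectives [4], and ratios better than that of greedy for submodular ones [5]. Growing knapsacks are treated in [11]. Robust matchings [15] and their extension to matroid intersection [13] also have constant ratios. There the two matroids are fixed and only the cardinality bound grows. The incremental flows of Hartline and Sharp [14] are closer to our model, since their capacities grow over time. Fair ranking [6] constrains every prefix but optimizes one objective for the whole ranking. House-monotone apportionment [2] concerns the type counts alone. We know of no earlier bounds for the problem studied here.

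Our proofs borrow several ideas. Lemma 2 combines the hybrid solutions of [17, 18] with a round-robin charging argument of the kind used by Amanatidis et al. [1]. Fair-Auction is an ascending auction in the spirit of [10], and it accounts for displaced bids as streaming algorithms do [7]. The geometric values in our lower bound resemble those used for online booking [3].

**Organization.** Section 2 defines the problem. Sections 3 and 4 present and analyze the two algorithms. Section 5 proves the lower bounds.

## 2 Preliminaries

Let $V$ be a set of $n$ elements. A *solution* $\mathbf s\in(k+1)^V$ is a set of pairs $(e,i)\in V\times[k]$ with distinct elements. We write $\mathrm{supp}(\mathbf s)$ for its elements, $\mathbf 0$ for the empty solution, and $\preceq$ for inclusion. For $J\subseteq[k]$, let $|\mathbf s|_J$ count the pairs with type in $J$, and put $|\mathbf s|_i=|\mathbf s|_{\{i\}}$. For $p:V\to\mathbb R_{\ge0}$, let $p(\mathbf s)$ be the sum of $p$ over $\mathrm{supp}(\mathbf s)$. The *gain* of $q=(e,i)$ with $e\notin\mathrm{supp}(\mathbf s)$ is $\Delta_qf(\mathbf s)=f(\mathbf s\cup\{q\})-f(\mathbf s)$.

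**Definition 1.** A function $f$ on solutions is *monotone $k$-submodular* if $\Delta_qf(\mathbf s)\ge\Delta_qf(\mathbf s')\ge0$ whenever $\mathbf s\preceq\mathbf s'$ and the element of $q$ is outside $\mathrm{supp}(\mathbf s')$.

We assume that $f(\mathbf 0)=0$, that $f$ is not identically zero, and that $f$ is given by a value oracle. On the subsets of any one solution, $f$ is submodular and hence subadditive.

**Definition 2.** A *quota system* consists of integers $0\le\ell_i\le u_i$ and $B$ with $\sum_i\ell_i\le B\le\sum_iu_i$. The fair solutions of round $t$ are
$$\mathcal F_t=\{\mathbf s:\ t\ell_i\le|\mathbf s|_i\le tu_i\text{ for all }i,\ \ |\mathbf s|\le tB\}.$$
We write $\mathrm{OPT}_t$ for the maximum of $f$ on $\mathcal F_t$.

**Problem 1.** Given $f$, a quota system and a horizon $T$ with $TB\le n$, find a *fair chain* $\mathbf s^1\preceq\dots\preceq\mathbf s^T$, with $\mathbf s^t\in\mathcal F_t$, that minimizes the ratio $\max_t\mathrm{OPT}_t/f(\mathbf s^t)$.

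The case $T=1$ is the problem of [19]. We denote the minimum ratio by $\rho^*$. The ratio of a random chain is $\max_t\mathrm{OPT}_t/\mathbb E f(\mathbf s^t)$.

Write $\ell(J)=\sum_{i\in J}\ell_i$, and likewise $u(J)$. The *capacity* of $J\subseteq[k]$ is
$$r(J)=\min\{u(J),\,B-\ell([k]\setminus J)\}=\ell(J)+\min\{u(J)-\ell(J),\,B-\ell([k])\}.$$
The second form shows that $r$ is monotone and subadditive, with $r(\emptyset)=0$ and $r([k])=B$. Put $r_i=r(\{i\})$. Types of capacity zero can never be used, so we assume $1\le r_1\le\dots\le r_k$. Put $R_i=r(\{1,\dots,i\})$ and $R_0=0$.

**Definition 3.** For real $t\ge0$, a solution is *$t$-extendable* if $|\mathbf s|_J\le t\,r(J)$ for all $J\subseteq[k]$. We denote these solutions by $\mathcal E_t$. For an integer $a\ge1$ and $\mathbf s\in\mathcal E_a$, a type is *blocked at scale $a$* if raising its count by one would violate an inequality defining $\mathcal E_a$.

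Since $\sum_i\max\{|\mathbf s|_i,t\ell_i\}=\max_J\big(|\mathbf s|_J+t\ell([k]\setminus J)\big)$, membership in $\mathcal E_t$ is equivalent to the test used in [19]:
$$|\mathbf s|_i\le tu_i\ \text{ for all } i,\qquad \sum_i\max\{|\mathbf s|_i,t\ell_i\}\le tB.\tag{1}$$
If the union of $\mathbf s\in\mathcal E_t$ and $\mathbf s'\in\mathcal E_{t'}$ is a solution, then it lies in $\mathcal E_{t+t'}$.

**Observation 1.** *Any sequence $\mathbf a^1\preceq\dots\preceq\mathbf a^T$ with $\mathbf a^t\in\mathcal E_t$ can be completed, without oracle calls, to a fair chain with $\mathbf a^t\preceq\mathbf s^t$. In particular, $\mathrm{OPT}_t$ is the maximum of $f$ on $\mathcal E_t$.*

*Proof.* The counts $x_i^t=\max\{|\mathbf a^t|_i,t\ell_i\}$ are nondecreasing in $t$. By (1), they satisfy the constraints of $\mathcal F_t$. As $TB\le n$, we can add unused elements to $\mathbf a^T$ until each type $i$ has $x_i^T$ pairs. List the pairs of each type by the round in which they first appear, with the added pairs last. Let $\mathbf s^t$ consist of the first $x_i^t$ pairs of each list. ∎

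**Observation 2.** *If all types of $J$ are blocked for $\mathbf s\in\mathcal E_a$ at scale $a$, then $|\mathbf s|\ge a\,r(J)$.*

*Proof.* Since $r$ is monotone, we may take $J$ to be the set of all blocked types. If the sum in (1) is below $aB$, then $J=\{i:|\mathbf s|_i=au_i\}$, so $|\mathbf s|_J=a\,u(J)$. Otherwise $J=\{i:|\mathbf s|_i\ge a\ell_i\}$, so $|\mathbf s|_J=aB-a\ell([k]\setminus J)$. ∎

**Definition 4.** Let $P=B/r_1$. The *price of fairness* of $f$ is
$$P_f=\max_{t\in[T]}\ \frac{\max\{f(\mathbf s):|\mathbf s|\le tB\}}{\mathrm{OPT}_t}.$$
The *spread* $\kappa$ of the quota system is the largest $K$ such that $R_1,\dots,R_k$ has a subsequence of $K$ terms, each at least $K$ times the preceding one.

*Remark.* The largest possible value of $P_f$ is $P$. Indeed, add the at most $tB$ pairs of a solution in any order, and keep the $tr_1$ pairs with the largest gains (all of them, if there are fewer). They are $t$-extendable, and by submodularity they retain at least a $1/P$ fraction of the value. Equality holds for $f(\mathbf s)=|\mathbf s|_1$.

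## 3 A Lockstep Greedy Algorithm

Fix an integer $h\ge2$. Algorithm 1 runs Fair-Greedy at the scales $1,h,h^2,\dots$ simultaneously. The runs take turns, and no element is assigned twice.

The number of runs grows with $T$, but few of them compete at any moment. Runs at small scales have finished. Runs at large scales have not yet met any quota, so they all want the same pair and can share it. Only about $\log_hP$ runs lie in between.

Put $\sigma_j=1+h+\dots+h^j$, and let $N$ be the largest index with $\sigma_N\le T$.

> **Algorithm 1: Fair-Lockstep**
>
> **Input:** $f$, a quota system, a horizon $T$, an integer $h\ge2$. **Output:** A fair chain.
>
> 1. Set $U\gets\emptyset$ and $\mathbf g_j\gets\mathbf 0$ for $j=0,\dots,N$.
> 2. For $m=1,\dots,h^NB$:
>    - The runs $j$ with $m\le h^jr_1$, if any, form one team. Each run $j$ with $h^jr_1<m\le h^jB$ forms a team by itself.
>    - For each team in turn, take a member $j$. Find a pair $(e,i)$ of largest gain for $\mathbf g_j$, subject to $e\notin U$ and $i$ not being blocked for $\mathbf g_j$ at scale $h^j$. Add the pair to the solution of every member, and add $e$ to $U$.
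> 3. Set $\mathbf a^t\gets\bigcup_{j:\sigma_j\le t}\mathbf g_j$ and return the completion given by Observation 1.

**Theorem 1.** *Algorithm 1 makes $\mathcal O(knTB)$ oracle calls and returns a fair chain with ratio at most*
$$\lceil\log_hP\rceil+h+4.$$
*For $h=\lceil\ln P/(\ln\ln P)^2\rceil$, this is $(1+o(1))\ln P/\ln\ln P$ as $P\to\infty$.*

We first analyze one run while the others remove elements. We also allow thresholds on the gains, which Section 4 will need.

### 3.1 Properties of Greedy Runs

A *greedy run* has an integer scale $a\ge1$, an interference bound $K\ge1$, and thresholds $p:V\to\mathbb R_{\ge0}$. It starts from $\mathbf g^0=\mathbf 0$. In step $m$, a set $U_m\supseteq\mathrm{supp}(\mathbf g^{m-1})$ of elements is unavailable, where
$$U_1\subseteq U_2\subseteq\cdots\qquad\text{and}\qquad|U_m|\le K(m-1).$$
A pair $(e,i)$ is *open* in step $m$ if $e\notin U_m$ and $i$ is not blocked for $\mathbf g^{m-1}$ at scale $a$. An open pair is a *candidate* if its gain is at least $p(e)$. The run adds a candidate of largest gain to obtain $\mathbf g^m$, and ends when there is no candidate. Fair-Greedy is the case $K=1$, $p=0$.

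**Lemma 2.** *If a greedy run ends with $\mathbf g$, then for every real $t\ge0$ and every $\mathbf o\in\mathcal E_t$,*
$$f(\mathbf o)\le(1+K+t/a)\,f(\mathbf g)+p(\mathbf o).$$

*Proof.* Let the run make $L$ picks with gains $\delta_1,\dots,\delta_L$, and put $\delta_{L+1}=0$. Both the set of candidates and their gains can only decrease, so $\delta_1\ge\dots\ge\delta_{L+1}$.

Every pair is open in step 1. For $q=(e,i)\in\mathbf o$, let $m(q)\le L+1$ be the last step in which $q$ is open. In that step, either $q$ is a candidate or its gain is below $p(e)$. Hence
$$\Delta_qf(\mathbf g^{m(q)-1})\le\delta_{m(q)}+p(e).\tag{2}$$

Let $\mathbf o^m$ consist of $\mathbf g^m$ and the pairs of $\mathbf o$ whose elements are outside $\mathrm{supp}(\mathbf g^m)$. If step $m$ picks an element outside $\mathrm{supp}(\mathbf o)$, then $f(\mathbf o^m)\ge f(\mathbf o^{m-1})$. If it picks the element of $q\in\mathbf o$, then $m(q)\le m$ and
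$$f(\mathbf o^{m-1})-f(\mathbf o^m)\le f(\mathbf o^{m-1})-f(\mathbf o^{m-1}\setminus\{q\})\le\Delta_qf(\mathbf g^{m(q)-1}).$$
Finally, $f(\mathbf o^L)-f(\mathbf g)$ is at most the sum of $\Delta_qf(\mathbf g^{m(q)-1})$ over the pairs $q\in\mathbf o$ whose elements were never picked. Adding these bounds and using (2) gives
$$f(\mathbf o)\le f(\mathbf g)+p(\mathbf o)+\sum_{q\in\mathbf o}\delta_{m(q)}.$$

For $m\le L$, let $J_m$ be the set of types blocked for $\mathbf g^m$. A pair with $m(q)\le m$ has its element in $U_{m+1}$ or its type in $J_m$. By Observation 2, the number of such pairs in $\mathbf o$ is at most $Km+t\,r(J_m)\le(K+t/a)m$. Therefore
$$\sum_{q\in\mathbf o}\delta_{m(q)}=\sum_{m=1}^L(\delta_m-\delta_{m+1})\,|\{q\in\mathbf o:m(q)\le m\}|\le(K+t/a)\sum_{m=1}^L\delta_m.$$
The last sum equals $f(\mathbf g)$. ∎

### 3.2 Proof of Theorem 1

Every pick is possible. Before a pick, $|U|\le\sum_j|\mathbf g_j|<\sigma_NB\le n$, so some element is available. A run $j$ that acts in step $m$ has $m-1<h^jB$ pairs, so by Observation 2 some type is not blocked.

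The runs with $m\le h^jr_1$ have shared all earlier picks. By Observation 2, none of them has a blocked type. Their common pick is therefore a greedy pick for each of them.

Every other acting run satisfies $m/B\le h^j<m/r_1$. Thus each step has at most $K=1+\lceil\log_hP\rceil$ teams, and step 1 has only one. When a run makes its first pick, $U$ is empty. When it makes its $m$th pick, with $m\ge2$,
$$|U|\le1+K(m-2)+(K-1)=K(m-1).$$
After $h^jB$ picks, all types are blocked for run $j$. Hence $\mathbf g_j$ is the result of a greedy run with scale $h^j$, interference bound $K$ and zero thresholds.

No element receives two types, so $\mathbf a^t$ is a solution. Let $j$ be the largest index with $\sigma_j\le t$. Then $\mathbf a^t\in\mathcal E_{\sigma_j}\subseteq\mathcal E_t$, and Observation 1 applies. Moreover,
$$t\le\sigma_{j+1}-1=h\sigma_j<\frac{h^2}{h-1}\,h^j\le(h+2)h^j.$$
Lemma 2 now gives $\mathrm{OPT}_t\le(K+h+3)f(\mathbf g_j)\le(K+h+3)f(\mathbf s^t)$.

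There are at most $TB$ picks, each using $\mathcal O(kn)$ oracle calls. For the stated $h$, we have $\ln h=(1-o(1))\ln\ln P$ and $h=o(\ln P/\ln\ln P)$, which gives the asymptotic bound. ∎

## 4 An Instance-Optimal Auction Algorithm

Algorithm 1 gives all competing runs equal turns. A given instance may allow a much better division of the elements, which we find by letting the rounds bid for them.

Let $G_a$ be the best value obtained by Fair-Greedy at the scales $1,\dots,a$. Then $G_a\le\mathrm{OPT}_a$, and Lemma 2 gives
$$f(\mathbf o)\le(2+t/a)\,G_a\qquad\text{for all }a\in[T],\ \mathbf o\in\mathcal E_t.\tag{3}$$
Define *milestones* $t_0,\dots,t_N$ as follows. Put $t_0=1$, and let $t_{j+1}$ be the first round $t\le T$ with $G_t>4G_{t_j}$, as long as one exists. Put $\gamma_j=G_{t_j}$. By definition and by (3),
$$\gamma_{j+1}>4\gamma_j\qquad\text{and}\qquad t_{j+1}>2t_j.\tag{4}$$
Let $q^*$ be a pair of largest singleton value, and put $\mu=f(\{q^*\})$.

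In the auction, a milestone acquires a solution, called a *bundle*, by placing one bid on each of its elements. A bid is *displaced* once a later bid is placed on the same element. A bundle is *live* while its undisplaced bids make up at least half the total amount of its bids.

> **Algorithm 2: Fair-Auction**
>
> **Input:** $f$, a quota system, a horizon $T$. **Output:** A fair chain.
>
> For $c=1,2,4,\dots$:
>
> 1. Set $\theta_j\gets\gamma_j/c$. The *bidders* are the indices $j$ with $\theta_j\ge80\mu$, and $M$ is their number. Start with no bundles, prices $\pi(e)=0$, and multipliers $\lambda_j=1$.
> 2. While some bidder $j$ has no live bundle and fewer than $9M$ turns have been taken, give $j$ a turn:
>    - Perform a greedy run with scale $t_j$, $K=1$ and thresholds $p(e)=4\pi(e)\theta_j/\lambda_j$. Interrupt it as soon as its value reaches $\theta_j/80$.
>    - If this value is reached, the turn *succeeds* and the solution becomes a bundle of $j$. On each element $e$, picked with gain $\delta$, bid $\lambda_j\delta/\theta_j$ and set $\pi(e)$ to this bid.
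>    - Otherwise the turn *fails*. Set $\lambda_j\gets2\lambda_j$.
> 3. If every bidder has a live bundle, return the chain constructed in Lemma 4.

**Theorem 3.** *Algorithm 2 runs in polynomial time and returns a fair chain with ratio*
$$\mathcal O\big(\min\{\rho^*,\ 1+\log P_f,\ \kappa\}\big).$$
*The implied constant is absolute. In particular, $\rho^*=\mathcal O(\min\{1+\log P_f,\kappa\})$.*

We first show how to turn live bundles into a chain. We then give a condition on $c$ that makes the auction finish, and verify it for each of the three bounds.

### 4.1 Properties of the Auction

**Lemma 4.** *If every bidder has a live bundle, one can construct a fair chain with ratio at most $5120c$.*

*Proof.* For a bidder $j$, let $\mathbf b_j$ consist of the pairs of its live bundle whose bids are undisplaced. For the other indices, put $\mathbf b_j=\mathbf 0$. These solutions have disjoint supports, and $\mathbf b_j\in\mathcal E_{t_j}$. The bids in a bundle are proportional to the gains, so submodularity gives $f(\mathbf b_j)\ge\theta_j/160$ for each bidder.

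If $0$ is a bidder, then every index is a bidder. Otherwise, delete the element of $q^*$ from any $\mathbf b_j$ that contains it, losing at most $\mu$, and set $\mathbf b_0=\{q^*\}$. In both cases,
$$f(\mathbf b_0\cup\dots\cup\mathbf b_j)\ge\theta_j/320\qquad\text{for all }j.$$
Indeed, in the second case this value is at least $\max\{\mu,\theta_j/160-\mu\}$ for a bidder, and at least $\mu>\theta_j/80$ for any other index.

Given $t$, let $j$ be the largest index with $t_0+\dots+t_j\le t$. Put $\mathbf a^t=\mathbf b_0\cup\dots\cup\mathbf b_j$, which lies in $\mathcal E_t$. If $j<N$, then (4) gives $t<t_0+\dots+t_{j+1}<2t_{j+1}$, so $t\le2(t_{j+1}-1)$. By (3),
$$\mathrm{OPT}_t\le4G_{t_{j+1}-1}\le16\gamma_j.$$
If $j=N$, then $\mathrm{OPT}_t\le3G_t\le12\gamma_N$. Thus $\mathrm{OPT}_t\le16\cdot320c\,f(\mathbf a^t)$, and Observation 1 completes the chain. ∎

**Definition 5.** For a real $c\ge1$, define $\theta_j$ and the bidders as in Algorithm 2. We call $c$ *affordable* if, for every $\pi:V\to\mathbb R_{\ge0}$, each bidder $j$ can be given a number $\omega_j\ge1$ and a solution $\mathbf o_j\in\mathcal E_{\omega_jt_j}$ such that
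$$f(\mathbf o_j)\ge\omega_j\theta_j\ \text{ for every bidder } j,\qquad\sum_j\frac{\pi(\mathbf o_j)}{\omega_j}\le\pi(V).$$

Any number larger than an affordable one is affordable.

**Lemma 5.** *If $c$ is affordable, then every bidder has a live bundle after at most $9M$ turns.*

*Proof.* Ignore the limit on turns, and consider the state after any number of them. Let $\pi$ be the current prices, let $Z$ be the total of all bids placed so far, and put $\Lambda=\sum_j\lambda_j$.

By the choice of thresholds, each bid is at least four times the bid it displaces. Hence prices never fall, and the displaced bids total at most $Z/4$. The bundles that are no longer live therefore account for at most $Z/2$.

A bundle of $j$ has value between $\theta_j/80$ and $\theta_j/80+\mu\le\theta_j/40$. Its bids thus total at least $1/80$ and at most $\lambda_j/40$. Each bidder has at most one live bundle, so
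$$Z\le\Lambda/20.\tag{5}$$

Choose $\omega_j$ and $\mathbf o_j$ for the current prices, as in Definition 5. Suppose that $j$ has failed at least once. Its last failure occurred with multiplier $\lambda_j/2$ and prices at most $\pi$. Lemma 2 gives
$$\omega_j\theta_j\le f(\mathbf o_j)\le(2+\omega_j)\frac{\theta_j}{80}+\frac{8\theta_j\,\pi(\mathbf o_j)}{\lambda_j}.$$
As $\omega_j\ge1$, it follows that $\lambda_j\le10\,\pi(\mathbf o_j)/\omega_j$. A bidder that has never failed has $\lambda_j=1$. Summing and using (5),
$$\Lambda\le M+10\,\pi(V)\le M+10Z\le M+\Lambda/2.$$
Thus $\Lambda\le2M$ and $Z\le M/10$. Each failure raises $\Lambda$ by at least $1$ from its initial value $M$, and each success raises $Z$ by at least $1/80$. There are at most $M$ failures and $8M$ successes. ∎

### 4.2 Three Affordable Values

**Lemma 6.** *The number $c=2\rho^*$ is affordable.*

*Proof.* An optimal chain has $f(\mathbf s^{t_j})\ge\gamma_j/\rho^*=2\theta_j$. List its pairs by the round in which they first appear. For a bidder $j$, let $\mathbf z_j$ be the shortest prefix of value at least $2\theta_j$. Then $\mathbf z_j\preceq\mathbf s^{t_j}$ and $f(\mathbf z_j)\le2\theta_j+\mu\le3\theta_j$. Put $\mathbf z_j=\mathbf 0$ for the other indices and for $j=-1$.

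The solutions $\mathbf o_j=\mathbf z_j\setminus\mathbf z_{j-1}$ have disjoint supports and lie in $\mathcal E_{t_j}$. By subadditivity and (4), each bidder has $f(\mathbf o_j)\ge2\theta_j-\frac34\theta_j\ge\theta_j$. Take $\omega_j=1$. ∎

For the next two lemmas, fix $\pi$ and rank the elements $1,\dots,n$ by nonincreasing price. Put $t_j=0$ for $j<0$. In both proofs, we delete the most expensive elements from an optimal solution and bound their value by an earlier milestone.

**Lemma 7.** *With $d=\lceil\log_4(6P_f)\rceil$, the number $c=2(d+1)$ is affordable.*

*Proof.* Obtain $\mathbf o_j$ from an optimum of round $t_j$ by deleting the elements of rank at most $t_{j-d}B$. Nothing is deleted if $j<d$. Otherwise the deleted pairs have value at most
$$P_f\,\mathrm{OPT}_{t_{j-d}}\le3P_f\gamma_{j-d}\le\gamma_j/2.$$
Hence $f(\mathbf o_j)\ge\gamma_j/2$.

Since $|\mathbf o_j|\le t_jB$, its price is at most the total price of the ranks in $(t_{j-d}B,\,2t_jB]$. By (4), two of these intervals are disjoint if their indices differ by more than $d$. Thus $\sum_j\pi(\mathbf o_j)\le(d+1)\pi(V)$. Take $\omega_j=d+1$. ∎

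**Lemma 8.** *The number $c=27\kappa$ is affordable.*

*Proof.* Obtain $\mathbf y_j$ from an optimum of round $t_j$ by deleting every pair $(e,i)$ with $\mathrm{rank}(e)\le t_{j-1}r_i$. For nonempty $J$, the deleted pairs with type in $J$ have distinct ranks, all at most $t_{j-1}r(J)$. So the deleted pairs form a member of $\mathcal E_{t_{j-1}}$, which is empty when $j=0$. By (3) and (4),
$$f(\mathbf y_j)\ge\gamma_j/4.$$

Put $h=\kappa+1$, and select *leaders* among the milestone indices from the top down. The first is $N$. After a leader $j$, the next is the largest $j'\ge0$ with $t_{j'}\le t_j/h$, if one exists. We claim that
$$\sum_{j\text{ leader}}\pi(\mathbf y_j)\le5\kappa\,\pi(V).\tag{6}$$
The vector $\pi$ is a nonnegative combination of the indicators of the sets $\{e:\mathrm{rank}(e)\le x\}$. We may therefore fix $x\in[n]$, let $v_j$ count the pairs of $\mathbf y_j$ of rank at most $x$, and prove that $\sum_{j\text{ leader}}v_j\le5\kappa x$.

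Split $[k]$ into consecutive blocks. A new block starts at the first $i$ for which $R_i$ is at least $h$ times the first $R$-value of the current block. By the definition of $\kappa$, there are at most $\kappa$ blocks. Within a block, the $R$-values differ by a factor less than $h$.

Consider a leader $j$ with $v_j>0$, and let $i^+$ be the largest type among the pairs counted by $v_j$. Then $v_j\le t_jR_{i^+}$. Also $t_{j-1}r_{i^+}<x$, since a pair of type $i^+$ and rank at most $x$ survived the deletion. Let $i(j)\le i^+$ be the smallest index with $v_j\le t_jR_{i(j)}$. By minimality and the subadditivity of $r$,
$$t_{j-1}R_{i(j)}\le t_jR_{i(j)-1}+t_{j-1}r_{i^+}\le v_j+x\le2x.\tag{7}$$

Let $j_1>j_2>\cdots$ be the leaders whose index $i(j)$ lies in one given block. For $b\ge2$, we have $t_{j_b}\le h^{2-b}t_{j_1-1}$ and $R_{i(j_b)}\le hR_{i(j_1)}$. So (7) gives $v_{j_b}\le2h^{3-b}x$. Using $v_{j_b}\le x$ for $b\le3$, the block contributes at most
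$$3x+2x\sum_{b\ge4}h^{3-b}\le5x.$$
This proves (6).

For a bidder $j$, let $j^+$ be the smallest leader with $j^+\ge j$. Then $t_{j^+}<ht_j$. Take
$$\mathbf o_j=\mathbf y_{j^+},\qquad\omega_j=\frac{c\,\gamma_{j^+}}{4\gamma_j}.$$
Since $\omega_j\ge c/4\ge h$, we have $\mathbf o_j\in\mathcal E_{\omega_jt_j}$. Also $f(\mathbf o_j)\ge\gamma_{j^+}/4=\omega_j\theta_j$. By (4), the ratios $\gamma_j/\gamma_{j^+}$ belonging to one leader sum to at most $4/3$. Hence (6) gives
$$\sum_j\frac{\pi(\mathbf o_j)}{\omega_j}\le\frac4c\cdot\frac43\cdot5\kappa\,\pi(V)\le\pi(V).\qquad∎$$

### 4.3 Proof of Theorem 3

Let $c^*$ be the smallest of the three numbers in Lemmas 6–8. By Lemma 5, Algorithm 2 returns no later than at the first power of two that is at least $c^*$. By Lemma 4, its ratio is at most $10240c^*$.

Computing the milestones takes $T$ greedy runs. Since $c^*\le27k$, there are $\mathcal O(\log 2k)$ guesses of $c$. Each takes at most $9(N+1)=\mathcal O(\log 2T)$ runs, and each run uses $\mathcal O(knTB)$ oracle calls. ∎

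## 5 Lower Bounds

The bounds in this section hold for *additive* objectives, in which every pair has a fixed value. Such objectives arise in sensor placement with independent readings. The algorithm may know $f$ completely and use unlimited computation.

**Theorem 9.** *For the following quota systems, all sufficiently large $T$ and all $n\ge TB$, there is an additive objective on which every random fair chain has at least the stated ratio.*

*(a) If all types have the same lower and upper bounds, the ratio is at least $(1-o(1))\ln P/\ln\ln P$ as $P\to\infty$.*

*(b) For every quota system, the ratio is at least $\kappa/5$.*

*(c) For an integer $K\ge6$ and $k=K^{K-1}$ types with equal shares, the ratio is at least $K/5$, while $P_f\le2^{K-1}$.*

All three parts use one construction, in which scarcer types are more valuable.

**Lemma 10.** *Let $h>g>1$, and let $J_1,\dots,J_K$ be nonempty sets of types with $r(J_j)\ge h\,r(J_{j+1})$ for $j<K$. For all sufficiently large $T$ and all $n\ge TB$, there is an additive objective such that every random fair chain has a round $t$ with*
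$$\frac{\mathbb Ef(\mathbf s^t)}{\mathrm{OPT}_t}\le\frac{g}{(g-1)K}+\frac{g}{h-g}.$$

*Proof.* Let $w$ be a common multiple of the numbers $r(J_j)$, put $\tau_j=w/r(J_j)$, and let $T\ge\tau_K$. As $w\le TB$, we can fix a set $W$ of $w$ elements. The *level* of a type $i$ is the largest $j$ with $i\in J_j$, if there is one. Give $(e,i)$ the value $g^j$ if $e\in W$ and $i$ has level $j$. All other pairs have value zero.

By Observation 2, at scale $\tau_j$ some type of $J_j$ stays unblocked until $w$ pairs have been chosen. So all of $W$ can be given types in $J_j$, and $\mathrm{OPT}_{\tau_j}\ge wg^j$.

Let $wx_b$ be the expected number of elements of $W$ whose type in $\mathbf s^T$ has level $b$. Then $\sum_bx_b\le1$. Because the solutions are nested, $wx_b$ also bounds this expectation in every earlier round. For $b>j$, fairness limits the number of level-$b$ pairs in round $\tau_j$ to $\tau_jr(J_b)\le wh^{j-b}$. Therefore
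$$\frac{\mathbb Ef(\mathbf s^{\tau_j})}{\mathrm{OPT}_{\tau_j}}\le\sum_{b\le j}x_bg^{b-j}+\sum_{b>j}(g/h)^{b-j}.$$
The second sum is at most $g/(h-g)$. The first sums, added over $j=1,\dots,K$, total at most $g/(g-1)$. Averaging over $j$ proves the lemma. ∎

### 5.1 Proof of Theorem 9

**Part (a).** All $r_i$ are equal, so $R_{i+1}\le2R_i$. Start from $R_1$ and repeatedly move to the first term that is at least $h$ times the current one. Each move multiplies the value by less than $2h$, and the last term reached exceeds $R_k/h$. Since $R_k/R_1=P$, we obtain $K\ge\log_{2h}P$ terms.

Apply Lemma 10 to the corresponding prefixes of $[k]$, in decreasing order, with $g=\ln\ln P$ and $h=g\ln P$. Then $K\ge(1-o(1))\ln P/\ln\ln P$, and the bound in the lemma is
$$\frac{1+o(1)}{K}+\frac1{\ln P-1}\le(1+o(1))\frac{\ln\ln P}{\ln P}.$$

**Part (b).** Every ratio is at least $1$, so assume $\kappa\ge6$. Apply Lemma 10 to the prefixes that define $\kappa$, in decreasing order, with $g=2$ and $h=K=\kappa$. The bound is $2/\kappa+2/(\kappa-2)\le5/\kappa$.

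**Part (c).** Take $J_j=\{1,\dots,K^{K-j}\}$, $g=2$ and $h=K$. The ratio is at least $K/5$, as in (b). Since $J_1=[k]$, every pair with its element in $W$ has value between $2$ and $2^K$. In round $t$, a fair solution can use $\min\{w,tB\}$ elements of $W$, and no solution within the budget can use more. Hence $P_f\le2^{K-1}$. ∎

Part (a) and Theorem 1 give the first two rows of the table in Section 1.1. Part (b) and Theorem 3 give the third. The fourth follows because $\kappa\le k$, with equality for $\ell_i=u_i=k^i$. Part (c) shows that the dependence on $P_f$ in Theorem 3 is optimal.

## 6 Conclusion

Quotas on types rule out a single growing solution that is near-optimal at every budget. For equal shares, the unavoidable loss is $(1+o(1))\ln k/\ln\ln k$, and greedy runs that share their early picks attain it. For general quotas, the spread determines the loss up to a constant factor, and an auction comes within a constant factor of the best chain on every instance. The constant in the auction's guarantee is large and has not been optimized. It remains open how closely $\rho^*$ can be approximated in polynomial time.
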